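# A Logarithmic Mapping Is Necessary and Sufficient for Low Discount Factors under Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-learning with function approximation tends to fail at low discount factors, even when every value function can be represented. Van Seijen, Fatemi and Tavakoli (2019) hypothesized that the cause is the unequal size of the action gaps, and proposed learning the logarithm of the values instead. We prove that unequal gaps cause failure, that their remedy works, and that among value mappings it is essentially the only one that does. On a chain of $L$ states with tile-width $w\ge2$, regular Q-learning with any constant step-size needs $\gamma^{-(L-2w)}$ updates, up to polynomial factors, to find and hold the optimal policy. Logarithmic Q-learning with a target network and the same features needs polynomially many. Both statements follow from theorems for general finite domains. For general function classes, we show that the fitted version of the method is near-optimal in *relative* terms for values as small as $\gamma^k$, from a sample whose size is polynomial in $k$ and $\ln(1/\gamma)$. In the same setting, a mapping needs at least the squared ratio of its largest to its smallest mapped gap, and every loss that estimates the mean, including the squared, cross-entropy and Itakura–Saito losses, needs exponentially many samples.

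## 1 Introduction

In reinforcement learning (RL), the discount factor $\gamma$ is usually tuned to the task, and on some tasks a low value gives the best policy. With sparse rewards, however, a state $k$ steps away from a reward has a value of about $\gamma^k$. A lookup table copes with such values, while function approximators typically do not.

Van Seijen et al. (2019) studied this failure experimentally. They attributed it to the differences in size between the action gaps of different states, and they introduced logarithmic Q-learning to even these differences out. Their convergence theorem is tabular and asymptotic, as is its extension to other mappings by Fatemi and Tavakoli (2022). Neither result can tell the logarithm from the identity, because the phenomenon only appears under function approximation.

We first prove that the failure is real. Shared features carry the sampling noise of states with large gaps into states with small gaps. As a result, regular Q-learning keeps losing the optimal policy until its step-size is about as small as the squared ratio of the two scales (Theorem 1).

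Our main contribution is a proof that logarithmic Q-learning removes this obstacle. We cover every finite domain with full-rank linear features (Theorem 2), as well as large domains with general function classes (Theorem 3). The cost depends on the smallest value of interest only through its logarithm. Existing guarantees for fitted Q-iteration are polynomial in the inverse of that value.

Finally, we prove two separations. The first is exponential and holds on the chain task from which the hypothesis arose (Theorem 4). The second shows that both ingredients of the method are needed, the logarithm and the second step-size (Theorem 5).

## 2 Problem Setting

Consider a Markov decision process (MDP) with countably many states, finitely many actions, start distribution $S_0$ and discount factor $\gamma\in(0,1)$. A state-action pair $x=(s,a)$ produces a random *outcome* $(r,s')$. Terminal states have value $0$. We scale the rewards so that $|r|\le1$ on transitions that terminate and $|r|\le1-\gamma$ on all others. All values then lie in $[-1,1]$. The update target and the Bellman operator are

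$$U_Q:=r+\gamma\max_{a'}Q(s',a'),\qquad \mathcal TQ(x):=\mathbb E[U_Q\mid x].$$

The *action gap* of a state is the difference between its two largest values of $Q^*$.

Let $\eta=\gamma^k\le1/4$, with $k$ real, be the smallest value we wish to resolve, and let $\varepsilon\in(0,1/4]$ be a relative accuracy. Throughout,

$$\ell:=\ln(1+1/\eta),\qquad J:=\min\{j\ge1:\ 20j\gamma^j\le\varepsilon\eta\}.$$

Thus $1\le\ell\le1+k\ln(1/\gamma)$ and $J=O\big(k+\frac1{1-\gamma}\ln\frac{2}{(1-\gamma)\varepsilon}\big)$.

In the *linear setting* there are $N<\infty$ pairs, with features satisfying $\|\phi(x)\|\le1$. We assume that the Gram matrix $K(x,y):=\phi(x)^\top\phi(y)$ is invertible, so that every value function can be represented, and we put $\lambda:=\lambda_{\min}(K)/N$. Each update uses an independent, uniformly drawn pair $x_t$ and a fresh outcome. Regular Q-learning is

$$\theta_{t+1}:=\theta_t+\alpha\big(U_{\bar Q}-Q_t(x_t)\big)\phi(x_t),\qquad Q_t(x):=\phi(x)^\top\theta_t. \tag{1}$$

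The target network $\bar Q$ is a copy of $Q_t$ made at $t=0,m,2m,\dots$ (Mnih et al., 2015). The choice $m=1$ gives Q-learning without a target network.

## 3 Analysis of Action-Gap Effects

If every value function can be represented and the features are local, it is not obvious why noise in one state should matter in a distant one. The reason is that the influence is governed by $K^{-1}$, which need not be local when $K$ is.

Let $P_*$ be the pair-to-pair transition matrix of the optimal policy $\pi^*$, and let $G:=(I-\gamma P_*)^{-1}$. Take a suboptimal action $a$ in a state $s$, and put $u:=\mathbf 1_{(s,\pi^*(s))}-\mathbf 1_{(s,a)}$. Its gap is $\Delta:=u^\top Q^*$. Take also a suboptimal pair $y$ at which $U_{Q^*}$ has standard deviation $\sigma$. We define the *leak* from $y$ into this gap as

$$\Lambda:=\sigma\,\big|u^\top GK^{-1}\mathbf 1_y\big|. \tag{2}$$

For a lookup table, the leak is zero unless $y=(s,a)$. For tile-coding on a chain, the leak from one end to the middle is only polynomially small, while the gap there is exponentially small.

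In Appendix A, we prove the following under a stability condition that holds for every sufficiently low discount factor. If $\alpha$ exceeds $(\Delta/\Lambda)^2$ by a polynomial factor, then from any initialization Q-learning loses the optimal policy, or leaves a prescribed bounded range, within a polynomial multiple of $m+1/\alpha$ updates. Scaling all rewards leaves $\Delta/\Lambda$ unchanged, and so does shifting all values. This agrees with the two negative experiments of van Seijen et al. (2019).

Frequent changes of the greedy policy have been documented in deep RL by Schaul et al. (2022). The tabular lower bound of Li et al. (2024) concerns polynomial factors in $1/(1-\gamma)$, which disappear at low discount factors.

## 4 Logarithmic Q-learning with Function Approximation

We proceed in two steps. The first treats the incremental method in the linear setting. The second removes the dependence on the number of states.

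### 4.1 Finite Domains with Positive and Negative Rewards

The method of van Seijen et al. (2019) uses the mapping $f(q):=\ln(q+\eta)$ and two heads, $\widetilde Q^\pm=\phi^\top\theta^\pm$, with $Q^\pm:=f^{-1}(\widetilde Q^\pm)$. Like their LogDQN, we use a target network. Every $m$ updates, $Q^\pm$ is copied and clipped to $[0,1]$, giving $\bar Q^\pm$ and $\bar Q:=\bar Q^+-\bar Q^-$. Let $r^\pm:=\max(\pm r,0)$, let $\tilde a$ be greedy for $\bar Q$ in $s'$, and let $U^\pm:=r^\pm+\gamma\bar Q^\pm(s',\tilde a)$. The update is

$$\theta^\pm\leftarrow\theta^\pm+\beta_{log}\Big[f\big(Q^\pm(x)+\beta_{reg}(U^\pm-Q^\pm(x))\big)-\widetilde Q^\pm(x)\Big]\phi(x). \tag{3}$$

From here on, $\beta$ stands for $\beta_{reg}$.

In Appendix B, we prove that after polynomially many updates

$$|\bar Q-Q^*|\le\varepsilon\,\big(Q^{pos}+|Q^*|+\eta\big)\quad\text{at every pair}, \tag{4}$$

where $Q^{pos}$ is the optimal action-value function for the rewards $r^+$. For non-negative rewards this is a relative error bound. Negative rewards enter the scale only through $Q^*$, so penalties that the agent can avoid cost no accuracy. Van Seijen et al. suggested such an asymmetry on experimental grounds.

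The closest earlier guarantee of relative accuracy that we know is due to Cheng and Weare (2024). It bounds the asymptotic variance of least-squares TD in tabular policy evaluation.

### 4.2 Large Domains with Positive Rewards

Update (3) is a gradient step, taken in the mapped space, on a loss. For any increasing mapping $f$ and any $\beta\in(0,1]$, this loss is

$$\mathcal L_{f,\beta}(q,U):=\int_q^U\psi(t,U)f'(t)\,dt,\qquad \psi(q,U):=\frac{f(q+\beta(U-q))-f(q)}{\beta}. \tag{5}$$

For $\beta=0$ we take the limit $\psi(q,U)=f'(q)(U-q)$. The case $\beta=1$ is the mapped squared error of Pohlen et al. (2018). The case $\beta=0$ gives the Bregman losses, which are the smooth losses minimized by the mean (Savage, 1971). In that case the identity gives the squared loss, $2\arcsin\sqrt q$ gives cross-entropy, and the logarithm gives the Itakura–Saito loss.

Let $\mathcal F$ be a class of functions with values in $[0,1]$, and take $n$ independent transitions with $x_i\sim\mu$. *Fitted Q-iteration* starts from $Q_0\equiv1$ and computes

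$$Q_{j+1}\in\arg\min_{Q\in\mathcal F}\ \sum_{i=1}^n\mathcal L_{f,\beta}\Big(Q(x_i),\ r_i+\gamma\max_{a'}Q_j(s_i',a')\Big). \tag{6}$$

We assume that the minimum is attained. The *backup* of $Q$ assigns to each pair $x$ a minimizer of $q\mapsto\mathbb E[\mathcal L_{f,\beta}(q,U_Q)\mid x]$.

We make the customary assumptions that $\mathcal F$ is closed under backups and that $\mu$ covers the transitions (Munos and Szepesvári, 2008; Chen and Jiang, 2019). We also assume that the targets of $Q^*$ have bounded relative variance. Nothing is assumed about the noise in the targets of other functions. In Appendix C, we prove that with the logarithmic mapping, the greedy policy $\pi$ of $Q_J$ satisfies

$$\mathbb E_{s\sim S_0}\left[\frac{V^*(s)-V^\pi(s)}{V^*(s)+\eta}\right]\le\varepsilon \tag{7}$$

once $n$ is polynomial in $J$, $\ell$, $1/\varepsilon$, the coverage and noise constants, and the metric entropy of $\mathcal F$.

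For example, take a block MDP (Du et al., 2019) with $d$ latent state-action pairs, latent outcome probabilities at least $p$, and a finite class $\Psi$ that contains the true decoder. Let $\mathcal F$ consist of all tables composed with a decoder, and let $\mu$ be uniform over latent pairs. The assumptions then hold, and $n$ is polynomial in $d$, $1/p$, $\ln|\Psi|$, $J$, $\ell$ and $1/\varepsilon$, for any number of observations.

The sharpest earlier bounds obtained by changing the loss are first-order bounds for cross-entropy (Foster and Krishnamurthy, 2021; Ayoub et al., 2024) and second-order bounds for distributional losses (see Wang et al., 2024). They contain an additive term of order $1/n$. Hence they give no relative accuracy at values of size $\gamma^k$ until $n\gtrsim\gamma^{-k}$.

## 5 Separations

### 5.1 The Chain Task

The chain task of van Seijen et al. (2019) has states $1,\dots,L$ between two terminal states. The actions $a_L$ and $a_R$ move left and right, and we let each go the opposite way with probability $1/4$. Leaving on the left pays $1$, leaving on the right pays $r_R\in[-1,0]$, and all other rewards are $0$. Each action has its own tile-coding of width $w$, with all $w$ offsets and features scaled to unit norm.

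We say that a method *holds the optimal policy from time $T$* if the following has probability at least $1/2$: every target network in use during updates $T,\dots,T^2$ has only optimal greedy actions and has values in $[-10,10]$. This is required for every initialization with $Q_0\in[-1,1]$, or with $Q_0^\pm\in[0,1]$ for the logarithmic method.

In Appendix D, we prove the following for every $\gamma\in(0,1)$ and $2\le w\le L/4$, with $\Pi$ a polynomial. Logarithmic Q-learning can hold the optimal policy from any time $T\ge\Pi$. Regular Q-learning cannot do so from any time between $\Pi$ and $\gamma^{-(L-2w)}/\Pi$, whatever $\alpha$ and $m$ are.

### 5.2 Other Mappings and Losses

A state whose two actions have values $q$ and $2q$ has mapped gap $f(2q)-f(q)$. We define the *gap ratio* of a mapping as

$$\rho_f:=\max_{u,v\in[\eta,1/4]}\frac{f(2u)-f(u)}{f(2v)-f(v)}.$$

It is below $2$ for $\ln(q+\eta)$. It has order $\eta^{-1/2}$ for cross-entropy, and order $\eta^{-1}$ for the identity, for $\ln(1+q)$ and for the mapping of Pohlen et al. (2018).

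In Appendix E, we prove that (6) needs $\Omega(\rho_f^2/\varepsilon^2)$ samples to guarantee (7), for every $\beta$ and every mapping with a mild curvature bound. Consequently, such a mapping can have polynomial sample complexity only if $qf'(q)$ is constant on $[\eta,1/4]$ up to a polynomial factor. In this sense it has to be a logarithm.

We also prove that with $\beta=0$, every mapping needs $\Omega(\gamma/\eta)$ samples, the logarithm included. A single overestimated next state can dominate an empirical mean of size $\eta$. With $\beta>0$, the influence of such a target grows only logarithmically. The step-size $\beta_{reg}$, which was introduced to reduce bias, therefore also acts as the truncation level of a robust mean estimator in the style of Catoni (2012). Catoni's estimator has been used to obtain additive bounds in RL and bandits by Wagenmaker et al. (2022) and Ye et al. (2025).

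## 6 Discussion and Future Work

The results confirm the action-gap hypothesis and make it quantitative. With shared parameters, the price of unequal gaps is at least the square of their ratio. The logarithmic update reduces this price to a polynomial in the logarithm of the ratio.

Several questions remain open. Theorem 1 treats constant step-sizes, and it shows that the optimal policy is lost repeatedly without giving the fraction of time for which it is lost. Theorem 2 needs a target network. Theorem 3 needs non-negative rewards. Theorem 5 concerns fitted Q-iteration with the losses (5), and does not restrict other algorithms. We have not optimized the polynomial factors, and we have not addressed exploration.

## A Proof of the Lower Bound for Regular Q-learning

### A.1 Definitions and Theorem

We use the notation of Section 3. Unmarked norms are Euclidean or spectral. Fix $R\ge1$. A target network is *bad* if it has a suboptimal greedy action or if $\|\bar Q-Q^*\|_\infty>R$.

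**Theorem 1.** *There is an absolute constant $c$ with the following property, where $\Pi:=\big(2R/(\lambda\omega\min(1,\Lambda))\big)^c$. For every initialization, every $m\ge1$ and every $\delta\in(0,1)$, update (1) produces a bad target network within $\Pi\,(m+1/\alpha)\ln(2/\alpha)\ln(2/\delta)$ updates with probability at least $1-\delta$, if the following conditions hold:*

1. *The optimal policy is unique, and $\Lambda>0$.*
2. *For some $\omega\in(0,1)$, a diagonal matrix $\Omega$ with entries in $[\omega,1]$ commutes with $K$ and satisfies $\gamma\|\Omega P_*\Omega^{-1}\|\le1-\omega$.*
3. *$\Pi\Delta^2\le\alpha\le1$.*

Since $\|P_*\|\le\sqrt N$, condition 2 holds with $\Omega=I$ and $\omega=1/2$ whenever $\gamma\le1/(2\sqrt N)$. On the chain task it holds for all $\gamma$.

In the proof, the exponent in $\Pi$ may grow from line to line. We have $\|K\|\le N\le1/\lambda$, $\|K^{-1}\|\le1/\lambda$ and $\|G\|\le\omega^{-2}$. It follows that $1/\Pi\le\sigma\le1$.

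### A.2 Proof - part 1

Let $\tau$ be the time at which the first bad target network is formed. We may assume $\tau>0$. Put

$$E:=I-\tfrac\alpha NK,\qquad S:=I-E^m,\qquad M:=I-S(I-\gamma P_*),\qquad h:=\min(1,\alpha m).$$

For $t<\tau$, let $\xi_t$ be the vector $(U_{\bar Q}-Q_t(x_t))\mathbf 1_{x_t}$ minus its conditional mean given the past. For $t\ge\tau$, let $\xi_t:=0$. Before time $\tau$ the target network is greedy for $\pi^*$, so

$$Q_{t+1}-Q^*=E(Q_t-Q^*)+(I-E)\gamma P_*(\bar Q-Q^*)+\alpha K\xi_t .$$

Let $e_0:=Q_0-Q^*$. For $Hm\le\tau$, the error $Q_{Hm}-Q^*$ therefore equals

$$e_H:=M^He_0+\alpha\sum_{j<H}\sum_{i<m}M^jE^iK\,\xi_{(H-j)m-1-i}. \tag{8}$$

We take (8) as the definition of $e_H$ for all $H$. Put $b_{ji}:=u^\top M^jE^iK\mathbf 1_y$. In part 2, we prove that

$$\mathbb E\|\xi_t\|^4\le\Pi,\qquad \|M^jE^i\|\le\Pi e^{-(hj+\alpha i)/\Pi},\qquad \sum_{j\le\Pi/h}\ \sum_{i<m}b_{ji}^2\ge\frac1{\Pi\alpha}. \tag{9}$$

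We will also use the bound

$$\alpha\sum_{j\ge0}\sum_{i<m}e^{-(hj+\alpha i)/z}\le4z^2\qquad(z\ge1), \tag{10}$$

which holds because the sum over $j$ is at most $2z/h$, and $\alpha$ times the sum over $i$ is at most $2zh$.

Let $X:=u^\top(e_H-M^He_0)$. This is a sum of martingale differences. By (9), (10) and the inequalities of Burkholder and Minkowski, for every $H$,

$$\mathbb EX=0,\qquad \mathbb EX^4\le\Pi\alpha^2,\qquad \mathbb E\|e_H\|^2\le\Pi .$$

Let $\Pi_0$ have the same form as $\Pi$, with an exponent that we choose last. Take $H:=\lceil\Pi_0\ln(2/\alpha)/h\rceil$ and assume $\alpha\ge\Pi_0\Delta^2$. Suppose, for a contradiction, that $\Pr(\tau\le Hm)\le1/\Pi_0$.

We first bound the variance of $X$ from below. Let $\varsigma(Q)$ be the standard deviation of $r+\gamma Q(s',\pi^*(s'))$ at the pair $y$. It is convex and $1$-Lipschitz in $Q$, and $\varsigma(Q^*)=\sigma$. Consider the term $(j,i)$ of $X$, which belongs to time $t=(H-j)m-1-i$. By conditioning on $x_t$, its variance is at least

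$$\frac{\alpha^2b_{ji}^2}{N}\ \mathbb E\big[\mathbf 1\{t<\tau\}\,\varsigma(Q^*+e_{H-j-1})^2\big].$$

For $j\le\Pi/h$ and $\Pi_0$ large enough, the inequalities of Jensen and Cauchy–Schwarz give

$$\mathbb E\big[\mathbf 1\{t<\tau\}\,\varsigma(Q^*+e_{H-j-1})\big]\ge\sigma-\|M^{H-j-1}e_0\|-\Pi/\sqrt{\Pi_0}\ge\sigma/2 .$$

With (9), this yields $\mathbb EX^2\ge\alpha/\Pi$.

Hölder's inequality now gives $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}\ge\sqrt\alpha/\Pi$. The negative part of $X$ has mean $\mathbb E|X|/2$. Applying the Paley–Zygmund inequality to it gives

$$\Pr\big(X\le-\sqrt\alpha/\Pi\big)\ge1/\Pi ,$$

where $\Pi$ does not depend on $\Pi_0$. For $\Pi_0$ large enough, $\Delta+|u^\top M^He_0|<\sqrt\alpha/\Pi$. On the event above we then have $u^\top(Q^*+e_H)<0$, which forces $\tau\le Hm$. This contradicts our supposition once $\Pi_0>\Pi$.

Hence $\Pr(\tau\le Hm)>1/\Pi_0$ from every initialization. The process is Markov at multiples of $m$, so we can repeat the argument $\lceil\Pi_0\ln(1/\delta)\rceil$ times. Since $m/h=\max(m,1/\alpha)$, the theorem follows.

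### A.3 Proof - part 2

We prove the three bounds in (9) in turn.

*The noise.* Consider the $m$ updates that use one target network $\bar Q$ that is not bad. Let $\theta^\circ$ represent $\mathcal T\bar Q$, with $\theta_t-\theta^\circ$ in the span of the features. Put $D_t:=\|\theta_t-\theta^\circ\|^2$ and $v_t:=\phi(x_t)^\top(\theta_t-\theta^\circ)$. Then $v_t^2\le D_t$, and the conditional mean of $v_t^2$ is at least $\lambda D_t$. At the first of these updates, $D_t\le4R^2/\lambda$.

The TD error is $z_t-v_t$, where $z_t:=U_{\bar Q}-\mathcal T\bar Q(x_t)$ satisfies $|z_t|\le4R$. Because $\alpha\le1$, we have $D_{t+1}\le D_t-\alpha v_t^2+\alpha z_t^2$. Squaring gives

$$\mathbb E[D_{t+1}^2\mid\text{past}]\le(1-\alpha\lambda)D_t^2+2\alpha(4R)^2D_t+\alpha(4R)^4\le(1-\alpha\lambda/2)D_t^2+\alpha\Pi .$$

Hence $\mathbb ED_t^2\le\Pi$ throughout these updates, and $\mathbb E\|\xi_t\|^4\le\Pi$.

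*The decay.* We have $0\preceq E\preceq(1-\alpha\lambda)I$, and the eigenvalues of $S$ lie in $[\lambda h/2,\,h]$. Put $P':=\Omega P_*\Omega^{-1}$. For a vector $z$, let $d:=z-\gamma P'z$ and $z':=\Omega M\Omega^{-1}z=z-Sd$. Since $S\preceq I$,

$$z'^\top S^{-1}z'-z^\top S^{-1}z\le-2z^\top d+\|d\|^2=\|\gamma P'z\|^2-\|z\|^2\le-\omega\|z\|^2\le-\tfrac{\omega\lambda h}2\,z^\top S^{-1}z .$$

Therefore $\|M^j\|\le\omega^{-1}\sqrt{2/\lambda}\;e^{-\omega\lambda hj/4}$, which gives the second bound.

*The leak.* Put $a:=\alpha/N$. Summing geometric series gives

$$\sum_{i<m}aE^iK=S,\qquad \sum_{i<m}(i+1)a^2E^iK=K^{-1}S-amE^m,$$

$$\sum_{j\ge0}M^j=GS^{-1},\qquad \sum_{j\ge0}jM^j=(GS^{-1})^2-GS^{-1}.$$

Because $y$ is suboptimal, $P_*\mathbf 1_y=0$, and so $G\mathbf 1_y=\mathbf 1_y$. With $\kappa:=u^\top GK^{-1}\mathbf 1_y$ and $\kappa':=am\,u^\top GS^{-1}E^m\mathbf 1_y$, these identities yield

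$$a^2\sum_{j,i}(i+1)\,b_{ji}=\kappa-\kappa',\qquad a^2\sum_{j,i}jm\,b_{ji}=\kappa'.$$

If $|\kappa'|\le|\kappa|/2$, take the weights $w_{ji}:=i+1$. Otherwise take $w_{ji}:=jm+i+1$. In the second case $\alpha m\le\Pi h$, because $|\kappa|\ge\Lambda$ and $|\kappa'|\le\Pi\,\alpha m\,e^{-\alpha\lambda m}$ when $\alpha m\ge1$. In both cases,

$$\Big|\alpha^2\sum_{j,i}w_{ji}b_{ji}\Big|\ge\Lambda/2,\qquad \alpha w_{ji}\le\Pi(1+hj+\alpha i).$$

By the decay bound and (10), the terms with $hj+\alpha i>\Pi$ contribute at most $\Lambda/4$, once the exponent is large enough. At most $\Pi/\alpha$ terms remain, and each has $\alpha w_{ji}\le\Pi$. Applying Cauchy–Schwarz to them gives

$$\Lambda/4\le\alpha\Pi\sqrt{\Pi/\alpha}\,\Big(\sum b_{ji}^2\Big)^{1/2},$$

which is the third bound. ∎

## B Proof for Logarithmic Q-learning in Finite Domains

### B.1 Definitions and Theorem

Put $\zeta:=\varepsilon/(25J)$ and $R:=1+(\ell+1)/\sqrt\lambda$.

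**Theorem 2.** *There is an absolute constant $c$ with the following property. In the linear setting, with probability at least $1-\delta$, every target network formed by (3) between updates $Jm$ and $T$ satisfies (4), if the following conditions hold:*

1. *Every possible outcome of every pair has probability at least $p$.*
2. *Initially $Q^\pm\in[0,1]$.*
3. *$0<\beta_{log}\le1/2$ and $0<\beta\le p^3\lambda\zeta^4\big/\big(cR^3\ln(2T/\delta)\big)$.*
4. *$m\ge2R\ln(2R^2/\zeta^2)\big/(\beta_{log}\,\beta\,p\lambda)$.*

As in Chen et al. (2023), we treat the $m$ updates that share a target network, which we call a phase, as one approximate backup. Write $Q_j=Q_j^+-Q_j^-$ for the $j$-th target network and $W_j^\pm:=Q_j^\pm+\eta$. Let $\widehat W_{j+1}^\pm(x):=\eta+\mathbb E[U^\pm\mid x]$, computed from that network. Both $W^\pm_j$ and $\widehat W^\pm_{j+1}$ lie in $[\eta,1+\eta]$, and $\widehat W_{j+1}^+-\widehat W_{j+1}^-=\mathcal TQ_j$.

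### B.2 Proof - part 1

In part 2, we prove that with probability at least $1-\delta$, in all phases up to time $T$,

$$e^{-\zeta}\le W^\pm_{j+1}/\widehat W^\pm_{j+1}\le e^\zeta . \tag{11}$$

Take any $J$ consecutive phases and number their target networks $0,\dots,J$. Initially $W_0^+\le1+\eta$. Induction with (11) gives

$$\widehat W^+_{j+1}\le e^{j\zeta}(Q^{pos}+\eta+\gamma^{j+1}).$$

Put $A_j:=4(Q^{pos}+\eta+\gamma^j)$. Then $2\widehat W^+_{j+1}\le A_{j+1}$ and $\mathcal TA_j\le A_{j+1}$. With $z:=2\zeta$, (11) implies

$$|Q_{j+1}-\mathcal TQ_j|\le z\big(\widehat W^+_{j+1}+\widehat W^-_{j+1}\big)=z\big(2\widehat W^+_{j+1}-\mathcal TQ_j\big)\le z(A_{j+1}-\mathcal TQ_j).$$

The negative head no longer appears. Rearranging gives

$$(1+z)\mathcal TQ_j-zA_{j+1}\ \le\ Q_{j+1}\ \le\ (1-z)\mathcal TQ_j+zA_{j+1}. \tag{12}$$

Put $b_j:=(1+z)^j-1$ and $b_j':=1-(1-z)^j\le b_j$. We claim that

$$(1+b_j)(Q^*-2\gamma^j)-b_jA_j\ \le\ Q_j\ \le\ (1-b_j')(Q^*+2\gamma^j)+b_j'A_j .$$

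This holds for $j=0$. For the upper bound, the monotonicity and convexity of $\mathcal T$ give

$$\mathcal TQ_j\le(1-b'_j)(Q^*+2\gamma^{j+1})+b'_jA_{j+1}.$$

For the lower bound, let $\mathcal T^*\le\mathcal T$ be the Bellman operator of an optimal policy. It is monotone and affine, so

$$\mathcal TQ_j\ge(1+b_j)\mathcal T^*(Q^*-2\gamma^j)-b_j\mathcal T^*A_j\ge(1+b_j)(Q^*-2\gamma^{j+1})-b_jA_{j+1}.$$

Substituting these bounds in (12) proves the claim for $j+1$.

Finally, $b_J\le4\varepsilon/25$ and $\gamma^J\le\varepsilon\eta/20$. Hence

$$|Q_J-Q^*|\le b_J(A_J+|Q^*|+2\gamma^J)+2\gamma^J\le\varepsilon(Q^{pos}+|Q^*|+\eta).$$

### B.3 Proof - part 2

Fix a phase and a head, drop the signs, and put $a:=\beta_{log}$. Let $\theta^\circ$ represent $\ln\widehat W$, with $y_t:=\theta_t-\theta^\circ$ in the span of the features. Here $t$ counts the updates within the phase. By induction over the phases, $\widetilde Q$ starts within $\zeta$ of the interval $[\ln\eta,\ln(1+\eta)]$. Hence $\|y_0\|\le(\ell+1)/\sqrt\lambda=R-1$.

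Let $Z:=(U+\eta)/\widehat W(x_t)$ and $v:=-\phi(x_t)^\top y_t$. Update (3) becomes

$$y_{t+1}=y_t+a\,g(v)\,\phi(x_t),\qquad g(v):=\ln(1-\beta+\beta Ze^v).$$

Given $x_t$, the variable $Z$ has mean $1$, is at most $1/p$, and is at least $1$ with probability at least $p$. Since $q-q^2\le\ln(1+q)\le q$ for $q\ge-1/2$, it follows that

$$|g(0)|\le2\beta/p,\qquad \big|\mathbb E[g(0)\mid x_t]\big|\le\beta^2/p .$$

Write $g(v)=g(0)+\nu v$. Then $\nu\in[0,1]$, because $0\le g'\le1$. When $Z\ge1$, we have $g'(q)\ge\beta\min(1,e^q)$. So $\nu\ge\beta\mathbf 1\{Z\ge1\}/(2R)$ as long as $\|y_t\|\le R$. Using $a\le1/2$,

$$\|y_{t+1}\|^2\le\|y_t\|^2-2avg(v)+a^2g(v)^2\le\|y_t\|^2-\frac{a\beta}{2R}\mathbf 1\{Z\ge1\}v^2-2avg(0)+2a^2g(0)^2 .$$

Let $D_t$ be the sum of the two middle terms minus its conditional mean, and set $D_t:=0$ once $\|y_t\|$ has exceeded $R$. Then $|D_t|\le9a\beta R/p$. Put $\kappa:=a\beta p\lambda/(2R)$. As long as $R$ has not been exceeded,

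$$\|y_{t+1}\|^2\le(1-\kappa)\|y_t\|^2+6a\beta^2R/p^2+D_t .$$

We unroll this recursion and apply Azuma's inequality to $\sum_{i<t}(1-\kappa)^{t-1-i}D_i$, with failure probability $\delta/(2T)$ for each $t$. Up to and including the first time that $R$ is exceeded, this gives

$$\|y_t\|^2\le(1-\kappa)^t\|y_0\|^2+\frac{12\beta R^2}{p^3\lambda}+18\sqrt{\frac{\beta R^3\ln(2T/\delta)}{p^3\lambda}}\le(1-\kappa)^t(R-1)^2+\frac{\zeta^2}2 .$$

The last step uses condition 3. The right side is below $R^2$, so $R$ is never exceeded. By condition 4, $\|y_m\|\le\zeta$. Thus $|\widetilde Q-\ln\widehat W|\le\zeta$ at every pair at the end of the phase, and clipping can only reduce this error. A union bound over both heads and all updates proves (11). ∎

## C Proof for Logarithmic Q-learning in Large Domains

### C.1 Definitions and Theorem

Let $f(q)=\ln(q+\eta)$. Let $\mathcal N$ be the size of a $1/n$-net of $\mathcal F\cup\{1\}$ for the distance $\|f(Q)-f(Q')\|_\infty$.

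**Theorem 3.** *There is an absolute constant $c$ with the following property. Suppose that the rewards are non-negative, and run (6) with the logarithmic mapping and $\beta:=\varepsilon/(20BJ^2)$. With probability at least $1-\delta$, the greedy policy of $Q_J$ satisfies (7), if the following conditions hold:*

1. *The backup of every member of $\mathcal F\cup\{1\}$ lies in $\mathcal F$.*
2. *$\Pr(s'\mid x)\le C\mu(s',a')$ and $S_0(s')\le C\mu(s',a')$, for all pairs $x$ and all non-terminal pairs $(s',a')$.*
3. *$\mathbb E[(U_{Q^*}+\eta)^2\mid x]\le B\,(Q^*(x)+\eta)^2$ for all $x$.*
4. *$n\ge c\,B^2CJ^6\ell^5\varepsilon^{-3}\ln(2\mathcal N/\delta)$.*

For the block MDP of Section 4.2, these hold with $C=d$, $B=1/p$ and $\ln\mathcal N\le\ln|\Psi|+d\ln(2+n\ell)$.

For a random variable $Y$ bounded between two positive constants, let $\mathsf M(Y)$ be the unique solution of

$$\mathbb E\ln\big(1-\beta+\beta Y/\mathsf M(Y)\big)=0 .$$

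The map $\mathsf M$ is monotone and positively homogeneous. Let $\iota$ indicate that $s'$ is non-terminal, and define

$$Y_Q:=U_Q+\eta=r+\eta(1-\gamma\iota)+\gamma\iota\max_{a'}\big(Q(s',a')+\eta\big)\ \in[\eta,1+\eta]. \tag{13}$$

Differentiating (5) shows that the backup of $Q$ is $\mathsf M(Y_Q)-\eta$, computed conditionally on $x$. Put

$$W^*:=Q^*+\eta,\qquad W_j:=Q_j+\eta,\qquad \widehat W_0:=W_0,\qquad \widehat W_{j+1}:=\mathsf M(Y_{Q_j}),\qquad \zeta:=6\beta B\le\tfrac12 .$$

### C.2 Proof - part 1

In part 2, we prove that with probability at least $1-\delta$, for all $j$,

$$\mathbb E_\mu\ln^2(\widehat W_j/W_j)\le\beta^2B/C . \tag{14}$$

This still allows $W_j$ to be wrong by a factor $1/\eta$ on rare states. The next lemma shows that such errors barely move the backup.

**Lemma.** *Let $\mathbb EY=w$ and $\mathbb EY^2\le Bw^2$. Let $D\ge0$ be bounded, possibly dependent on $Y$, with $\mathbb ED^2\le\beta^2B$. Then $\mathsf M(Ye^{D})\le we^\zeta$ and $\mathsf M(Ye^{-D})\ge we^{-\zeta}$.*

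*Proof.* Put $Z:=Y/w$. By Cauchy–Schwarz, $\mathbb E[ZD]\le\beta B$. We have

$$\ln(1-\beta+\beta Ze^{D-\zeta})\le\beta(Ze^{-\zeta}-1)+2\beta ZD+D^2 .$$

For $D\le1$ this follows from $e^D\le1+2D$. For $D>1$ it follows because the left side is $1$-Lipschitz in $D$. The right side has mean at most $\beta(e^{-\zeta}-1+\zeta/2)\le0$, which proves the first claim.

For the second, put $Z':=Ze^{\zeta-D}$. Then $\mathbb EZ'-1\ge(1+6\beta B)(1-\beta B)-1\ge4\beta B$, and $\mathbb E(Z'-1)^2\le e^{2\zeta}B+1\le4B$. Hence

$$\mathbb E\ln\big(1+\beta(Z'-1)\big)\ge\beta(\mathbb EZ'-1)-\beta^2\,\mathbb E(Z'-1)^2\ge0 .\qquad\square$$

Let $D_j(s):=\max_a|\ln(\widehat W_j/W_j)(s,a)|$, with $D_j:=0$ on terminal states. By condition 2 and (14), $D_j^2$ has mean at most $\beta^2B$ under $S_0$ and under every next-state distribution. We claim that at every pair,

$$e^{-j\zeta}W^*\le\widehat W_j\le e^{j\zeta}(W^*+\gamma^j). \tag{15}$$

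This holds for $j=0$, since $\widehat W_0=1+\eta$. If it holds for $j$, then (13) gives

$$e^{-j\zeta-D_j(s')}\,Y_{Q^*}\le Y_{Q_j}\le e^{j\zeta+D_j(s')}\,(Y_{Q^*}+\gamma^{j+1}).$$

Condition 3 persists when a positive constant is added to $Y_{Q^*}$. The lemma therefore gives (15) for $j+1$.

Now let $\pi$ be greedy for $Q_J$, and let $u:=(V^*-V^\pi)/(V^*+\eta)\in[0,1]$. Then $u=d+\Gamma u$, where, for non-terminal $s$ and $s'$,

$$d(s):=1-\frac{W^*(s,\pi(s))}{V^*(s)+\eta},\qquad \Gamma(s,s'):=\gamma\Pr(s'\mid s,\pi(s))\,\frac{V^*(s')+\eta}{V^*(s)+\eta}.$$

By (15) and the greedy choice of $\pi$, we have $d\le2(J\zeta+\gamma^J/\eta)+2D_J$.

Since $\gamma\iota(V^*(s')+\eta)\le Y_{Q^*}$, we have $\Gamma\mathbf 1\le1$. The same inequality, with condition 3 and Cauchy–Schwarz, gives $\Gamma D_J\le\beta B$. The ratios in $\Gamma$ telescope along a path, so $\Gamma^J\mathbf 1\le2\gamma^J/\eta$. Expanding $u=\sum_{t<J}\Gamma^td+\Gamma^Ju$ now gives

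$$\mathbb E_{S_0}u\le2J(J\zeta+\gamma^J/\eta)+2J\beta B+2\gamma^J/\eta\le14J^2\beta B+4J\gamma^J/\eta\le\varepsilon .$$

### C.3 Proof - part 2

Fix two elements $\bar Q$ and $Q$ of the net. For one transition, put

$$\widehat W:=\mathsf M(Y_{\bar Q}),\qquad Z:=Y_{\bar Q}/\widehat W(x),\qquad v:=\ln\frac{\widehat W(x)}{Q(x)+\eta},\qquad g(t):=\ln(1-\beta+\beta Ze^t).$$

Then $|v|\le\ell$ and $Z\le e^\ell$. The loss of $Q$ minus the loss of the backup of $\bar Q$, multiplied by $\beta$, is

$$X:=\int_0^vg(t)\,dt .$$

Let $b:=-\ln(1-\beta)\in[\beta,1]$ and $A:=g(0)+b\in[0,2\ell]$. By the definition of $\mathsf M$, $\mathbb E[A\mid x]=b$. Moreover,

$$g'(t)\ge e^{-|t|}g'(0),\qquad g'(0)=1-e^{-A}\ge\frac A{3\ell},\qquad |v|-1+e^{-|v|}\ge\frac{v^2}{2+|v|}\ge\frac{v^2}{3\ell}.$$

Integrating $g'$ twice gives

$$X\ge X':=v(A-b)+\frac{v^2A}{9\ell^2}.$$

We have $|X'|\le|v|(b+2A)\le5\ell^2$, and

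$$\mathbb E[X'\mid x]=\frac{bv^2}{9\ell^2},\qquad \mathbb E[X'^2\mid x]\le13\ell bv^2=117\ell^3\,\mathbb E[X'\mid x].$$

Apply Bernstein's inequality and a union bound. With probability at least $1-\delta$, for all pairs of net elements,

$$\sum_{i=1}^nX_i\ \ge\ \frac{n\beta}{18\ell^2}\,\mathbb E_\mu v^2-124\,\ell^3\ln(\mathcal N^2/\delta). \tag{16}$$

For $(\bar Q,Q)=(Q_j,Q_{j+1})$, the sum of the $X_i$ is at most $0$, by (6) and condition 1. Now replace both functions by nearest net elements. This moves $\ln Y_{\bar Q}$, $\ln\widehat W$ and $\ln(Q+\eta)$ by at most $1/n$ each. Since $X$ is $\ell$-Lipschitz in each of these three quantities, the sum increases by at most $3\ell$. Also, $v$ moves by at most $2/n$. With (16), we obtain

$$\mathbb E_\mu\ln^2(\widehat W_{j+1}/W_{j+1})=O\!\left(\frac{\ell^5\ln(2\mathcal N/\delta)}{\beta n}\right).$$

By condition 4 and the choice of $\beta$, this is at most $\beta^2B/C$. ∎

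## D Proof of the Separation on the Chain Task

### D.1 Definitions and Theorem

We use the task and the definition of Section 5.1.

**Theorem 4.** *There is an absolute constant $c$ such that the following holds for all $\gamma\in(0,1)$, $w\ge2$ and $L\ge4w$, where $\Pi:=\big(L\ln(e/\gamma)/(1-\gamma)\big)^c$.*

1. *If $\Pi\le T\le\gamma^{-(L-2w)}/\Pi$, then regular Q-learning does not hold the optimal policy from time $T$, for any $\alpha\in(0,1]$ and any $m\ge1$.*
2. *If $T\ge\Pi$, then logarithmic Q-learning with $\eta=(3\gamma/4)^L$ holds the optimal policy from time $T$, for suitable $\beta_{log}$, $\beta_{reg}$ and $m$.*

### D.2 Proof - part 1

In part 2, we prove three facts.

- (a) The features satisfy $\lambda\ge1/(8wL^3)$.
- (b) The action $a_L$ is the unique optimal action in every state. For $\eta=(3\gamma/4)^L$, the quantity $Q^{pos}+|Q^*|+\eta$ is at most $6/(1-\gamma)$ times the action gap, at every pair.
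- (c) Condition 2 of Theorem 1 holds with $\omega=(1-\gamma)/2$. Some state has $\Delta\le2\gamma^{L/2-w}$ and $\Lambda\ge(1-\gamma)/(3w^2L)$.

For the first claim, start from $Q_0(s,a):=\mathbf 1\{a=a_R\}$. If $m>T$, the target network at time $T$ is still $Q_0$. If $\alpha T\le1/20$, then by induction all TD errors up to time $T$ are at most $5$ in size, and no estimate moves by more than $1/4$. In both cases the greedy policy at time $T$ is wrong.

In the remaining case, $m+1/\alpha\le21T$. By (a), (c) and the upper bound on $T$, Theorem 1 applies with $R=11$ and $\delta=1/4$. We start it from the target network in use at time $T$. For $c$ large enough, the number of updates it requires is less than $T^2-T$. This proves the first claim.

For the second claim, apply Theorem 2 up to time $T^2$, with $p=1/4$, $\delta=\beta_{log}=1/2$ and $\varepsilon=(1-\gamma)/13$. Take the largest $\beta$ and the smallest $m$ that it allows. Then $(J+1)m$ is at most $\ln T$ times a fixed polynomial in $L\ln(e/\gamma)/(1-\gamma)$, and hence at most $T$. By (4) and (b), every error is less than half of the corresponding action gap.

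### D.3 Proof - part 2

The matrix $K$ has one block for each action, equal to $K_0(s,s')=\max(0,1-|s-s'|/w)$.

*Fact (a).* Extend $z\in\mathbb R^L$ by zeros, and let $t_j:=z_{j-w+1}+\dots+z_j$ be its tile sums. Then $z^\top K_0z=\|t\|^2/w$. Since $z_j-z_{j-w}=t_j-t_{j-1}$, every $|z_s|$ is at most $2\sqrt L\,\|t\|$. Thus $\lambda_{\min}(K_0)\ge1/(4wL^2)$, and (a) follows because $N=2L$.

*Fact (b).* Let $\tau$ be the number of steps until termination under the policy that always takes $a_L$. For $0\le s\le L+1$, put

$$A(s):=\mathbb E_s[\gamma^\tau;\ \text{left exit}],\qquad D(s):=|r_R|\,\mathbb E_s[\gamma^\tau;\ \text{right exit}].$$

The strong Markov property gives $A(s+1)\le\gamma A(s)$ and $D(s-1)\le\gamma D(s)$. The two action values of this policy in state $s$ are averages of $(A-D)(s-1)$ and $(A-D)(s+1)$, with weights $(\frac34,\frac14)$ for $a_L$ and $(\frac14,\frac34)$ for $a_R$. Their difference is therefore at least

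$$\tfrac{1-\gamma}2\big(A(s-1)+D(s+1)\big)>0 .$$

Hence the policy is the unique optimal one. This includes the case $r_R=0$, so $Q^{pos}(s,\cdot)\le A(s-1)$. We also have $|Q^*(s,\cdot)|\le A(s-1)+D(s+1)$, and $\eta\le A(s-1)$ by following the direct path to the left. Together these give (b).

*Fact (c).* The matrix $P_*$ maps $(z_L,z_R)$ to $(P_Lz_L,P_Rz_L)$, where $P_L$ and $P_R$ are the transition matrices of the two actions. Their row and column sums are at most $1$, so their norms are too. With $\Omega:=\mathrm{diag}(I,\omega I)$, we get

$$\gamma\|\Omega P_*\Omega^{-1}\|\le\gamma\sqrt{1+\omega^2}\le1-\omega .$$

Take $y:=(1,a_R)$. Its target equals $1$ with probability $1/4$ and is at most $\gamma$ otherwise, so $\sigma\ge(1-\gamma)/3$. The vector $K^{-1}\mathbf 1_y$ is supported on the $a_R$ block, and $G$ leaves such vectors unchanged. Hence the leak into the gap of state $s$ is $\sigma|K_0^{-1}(s,1)|$.

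For $s\in\mathbb Z$, define

$$\chi(s):=s\,\big(\mathbf 1\{s\equiv1\bmod w\}-\mathbf 1\{s\equiv0\bmod w\}\big).$$

The sum of $\chi$ over the $w$ consecutive integers ending at $j$ is $-(w-1)$ if $w$ divides $j$, and $1$ otherwise. Any $w$ consecutive such sums add up to $0$. So the triangular kernel that defines $K_0$ annihilates $\chi$ on $\mathbb Z$. In addition, $\chi$ vanishes on $\{2-w,\dots,0\}$.

Let $L':=\lfloor L/2\rfloor$, and let $z\in\mathbb R^L$ equal $\chi$ on $\{1,\dots,L'\}$ and $0$ elsewhere. By the preceding paragraph, $(K_0z)(s)=0$ unless $L'-w+2\le s\le L'+w-1$. Every entry of $K_0z$ is at most $wL/2$ in size. Since

$$1=z(1)=\sum_sK_0^{-1}(1,s)\,(K_0z)(s),$$

some $s$ in this range has $|K_0^{-1}(1,s)|\ge1/(w^2L)$. At this state, $|Q^*|\le\gamma^{\min(s-1,\,L-s)}\le\gamma^{L/2-w}$. This proves (c). ∎

## E Proof of the Lower Bounds for Other Mappings and Losses

### E.1 Definitions and Theorem

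Let $f$ be twice continuously differentiable on $(0,1)$, with $f'>0$. We call $f$ *regular* if $|f''(q)|\le2f'(q)/q$ on $(0,1/2]$. All the mappings named in Section 5.2 are regular.

**Theorem 5.** *Suppose that one of the following conditions holds:*

1. *$f$ is regular, $\beta\in[0,1]$, and $1\le n\le10^{-8}\rho_f^2/\varepsilon^2$.*
2. *$\beta=0$ and $2\le n\le\gamma/(4\eta)$.*

*Then there is a problem with non-negative rewards and $|\mathcal F|\le9$ that satisfies conditions 1–3 of Theorem 3, for the backup of $\mathcal L_{f,\beta}$ and with $B=2$ and $C=4$, on which the following has probability at least $1/32$: the greedy policy of every iterate $Q_j$, $j\ge1$, of (6) violates (7).*

### E.2 Proof - part 1

We first treat condition 1. As in the lower bound of Foster and Krishnamurthy (2021) for the squared loss, the noise at one pair decides the fit at another.

Write $F_q:=f(2q)-f(q)$, and let $u$ and $v$ attain $\rho_f=F_u/F_v$. There are three pairs. All of them terminate, and $\mu$ is uniform over them. The start state has two actions, which pay $(1+4\varepsilon)v$ and $v$. Choosing the second has relative loss at least $4\varepsilon/3$. The third pair, $y$, belongs to another state and pays $u$ or $2u$ with equal probability.

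Every function has the same backup $Q^\circ$. Put $q_0:=Q^\circ(y)\in(u,2u)$ and $d:=u/(1000\sqrt n)$. Let $\mathcal F$ consist of $Q^\circ$ and two further functions, which swap the two values at the start state and take the values $q_0\pm d$ at $y$.

By regularity, on $[u,2u]$ we have $F_u/(4u)\le f'\le4F_u/u$ and $|f''|\le8F_u/u^2$. Hence $|\partial_q\psi(q,U)|\le12F_u/u$ for $q,U\in[u,2u]$. Moreover, $\psi(q,U)$ is $U-q$ times an average of $f'$. Since $q_0$ minimizes the expected loss,

$$\psi(q_0,2u)=-\psi(q_0,u)\ge F_u/8 .$$

In particular, $q_0$ is at least $u/32$ away from both endpoints.

Let $S$ be the number of samples at $y$ with reward $2u$, minus the number with reward $u$. Then $\mathbb ES^2=n/3$ and $\mathbb ES^4=n^2/3$. By the Paley–Zygmund inequality, $|S|\ge\sqrt n/5$ with probability at least $1/4$. Suppose that $S\ge\sqrt n/5$; the other sign is symmetric. For $t\in[q_0,q_0+d]$,

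$$\sum_{i:\,x_i=y}\psi(t,U_i)\ge\frac{F_uS}8-\frac{12nF_ud}u\ge\frac{F_u\sqrt n}{100}.$$

Moving from $q_0$ to $q_0+d$ thus lowers the empirical loss by at least $F_u^2/(4\cdot10^5)$. Swapping the values at the start state raises it by at most

$$\tfrac n2(4F_v/v)^2(4\varepsilon v)^2=128\,n\varepsilon^2F_v^2 .$$

By condition 1, the increase is smaller than the decrease. Every iterate is therefore one of the two swapped functions.

### E.3 Proof - part 2

We now treat condition 2. In the start state $s_0$, action $a$ pays $2\eta$ and terminates. Action $b$ pays $0$ and moves to a state $o$ with probability $1/n$, and to a state $z$ otherwise. The states $o$, $z$ and a further state $y$ each have a single action, which terminates. It pays $\eta$ in $o$ and $z$, and $1/4$ or $1/2$ with equal probability in $y$. Choosing $b$ has relative loss at least $1/3$.

The distribution $\mu$ gives mass $1/4$ to each of $(s_0,a)$, $(s_0,b)$ and $y$, mass $1/(4n)$ to $o$, and the rest to $z$. Put

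$$q_1:=\gamma\Big(\big(1-\tfrac1n\big)\eta+\tfrac1{2n}\Big).$$

By condition 2, $q_1>2\eta$. Let $\mathcal F$ consist of the nine functions with $Q(s_0,a)=2\eta$, $Q(z)=\eta$,

$$Q(s_0,b)\in\{\gamma\eta,\ q_1,\ \gamma\},\qquad \big(Q(o),Q(y)\big)\in\Big\{\big(\eta,\tfrac38\big),\ \big(\tfrac12,\tfrac38\pm\tfrac1{8n}\big)\Big\}.$$

For $\beta=0$ the backup is $\mathcal T$, and conditions 1–3 of Theorem 3 hold by inspection.

Consider the event that no sample starts in $o$, exactly one sample ends in $o$, and an odd number of samples start in $y$. The first two requirements hold together with probability

$$\tfrac14\big(1-\tfrac1{2n}\big)^{n-1}\ge\tfrac18 .$$

Given them, each of the other $n-1$ samples independently starts in $y$ with a probability in $[\frac14,\frac13]$. So the third requirement has conditional probability at least $1/4$, and the event has probability at least $1/32$.

For $\beta=0$, the empirical loss at a sampled pair strictly decreases as the estimate moves toward the mean of that pair's targets. On our event, the mean at $y$ differs from $3/8$ by at least $1/(8n)$, and the value at $o$ incurs no loss. So every iterate $Q_j$ with $j\ge1$ has $Q_j(o)=1/2$.

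The mean target at $(s_0,b)$ is then at least $q_1$ in every iteration. This includes the first, where it equals $\gamma$. Hence $Q_j(s_0,b)\ge q_1>Q_j(s_0,a)$ for all $j\ge1$, and the greedy policy chooses $b$. ∎
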